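\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\fedavg}{\textsc{FedAvg}}

\title{A Short Proof of the Average-Drift Bound\\ for Federated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Das, Joshi, Kale, Xu and Zhang bounded the error of Federated Averaging (FedAvg) on strongly convex problems using a single measure of heterogeneity, the average drift at optimum. Their proof first shows that the update direction has three properties of a gradient, and then adapts the analysis of biased SGD. This paper shows that both stages can be skipped. The mean error after one round is a convex combination of vectors whose lengths are already known, so one application of Jensen's inequality gives the required recursion. The only fact needed about the objectives is that a gradient step is a contraction, which we also prove. The argument recovers the whole theorem, lowers its constant $20$ to $8$, and extends the range of the server learning rate from $1/4$ to $1$.
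\end{abstract}

\section{Introduction}
In Federated Averaging (\fedavg)~\cite{mcmahan}, each client runs several steps of SGD on its own objective, and a server averages the results. If the objectives differ, the clients move away from the global optimum even when they start there. Wang et al.~\cite{wang} observed that these movements may cancel. Their main theorem~\cite[Theorem~2]{wang} shows that, for strongly convex objectives, only the \emph{average} movement enters the error bound. This offers an explanation for the good behavior of \fedavg{} on data whose local gradients are far apart.

The proof in~\cite{wang} regards a round as a step along a pseudo-gradient. That vector field need not be the gradient of any function, so the usual inequalities of convex optimization have to be established for it afresh. They are then balanced against two sources of bias, which forces a small server learning rate. In particular, plain model averaging is not covered.

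\paragraph{Contributions.}
We give a direct proof of the theorem, consisting of one identity and one use of Jensen's inequality. It requires no inner-product inequality for the pseudo-gradient, no auxiliary fixed point or surrogate loss, and no parameter to be optimized. Section~\ref{sec:overview} explains which parts of the earlier argument disappear. Section~\ref{sec:main} states the theorem, with better constants and with plain averaging included. The complete proof is Appendix~\ref{app:main}, which cites no other work. Appendix~\ref{app:rate}, which the theorem does not need, derives the resulting convergence rates.

\section{Preliminaries and Related Work}
\paragraph{Problem Formulation.}
There are $M$ clients with weights $p_c\ge0$ summing to one, and $\E_c[a_c]$ stands for $\sum_c p_ca_c$. Each $F_c:\mathbb{R}^d\to\mathbb{R}$ is $L$-smooth and $\mu$-strongly convex, where $0<\mu\le L$. That is, $\nabla F_c$ is $L$-Lipschitz and $F_c-\frac\mu2\norm{\cdot}^2$ is convex. The minimizer of $F=\E_c[F_c]$ is $w^*$. The symbol $\E$ without a subscript refers to the gradient noise, and $\Var[X]=\E\norm{X-\E X}^2$.

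\paragraph{Update Rule of \fedavg.}
Starting from the global model $w$, client $c$ takes $H\ge1$ SGD steps with learning rate $\eta>0$ and arrives at $w_c^{(H)}$. With server learning rate $\alpha>0$, the next global model is
\begin{equation}\label{eq:update}
w^+=(1-\alpha)w+\alpha\,\E_c\big[w_c^{(H)}\big].
\end{equation}
The iterates $w^{(t)}$ come from repeating this round from a fixed $w^{(0)}$, with fresh randomness each time. We write $S_c(w)=w-\eta\nabla F_c(w)$ for an exact gradient step and $S_c^H$ for its $H$-fold composition. The following quantities are those of~\cite{wang}.

\begin{defn}[\textbf{Pseudo-Gradients, Drift and Iterate Bias}]\label{def}
Let $\Phi(w)=\E_c[S_c^H(w)]$. The deterministic and stochastic pseudo-gradients are
\[
\G(w)=\frac{w-\Phi(w)}{\eta H},\qquad
\hat\G(w)=\frac{w-\E_c[w_c^{(H)}]}{\eta H}.
\]
The average drift at optimum and the iterate bias of client $c$ are
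\[
\rho=\norm{\G(w^*)},\qquad
\delta_c(w)=\frac{S_c^H(w)-\E[w_c^{(H)}]}{\eta H}.
\]
\end{defn}

\paragraph{Theoretical Analysis of \fedavg.}
Apart from~\cite{wang}, the closest work is that of Malinovsky et al.~\cite{malinovsky}, from which we take the view of a noiseless round as a contraction. They prove linear convergence to the fixed point of $\Phi$. They bound its distance from $w^*$ by an average of norms of local residuals, which does not detect cancellation between clients. Other deterministic analyses identify $\G$ with the gradient of a surrogate loss, for restricted classes of objectives~\cite{charles1,charles2}.

In the stochastic case, Mangold et al.~\cite{mangold} use contraction to study the stationary distribution of \fedavg. They assume three derivatives and smooth convex sample losses, and express the bias through gradient and Hessian dissimilarity. Li et al.~\cite{li} analyze biased stochastic fixed-point iterations through a surrogate function, for conservative operators. Iterate bias was studied by Glasgow et al.~\cite{glasgow}. Patel et al.~\cite{patel} show that, without strong convexity, small drift at optimum does not suffice for \fedavg{} to beat mini-batch SGD.

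The tools we use are standard. Convexity of the squared norm is a basic device for relaxed fixed-point iterations~\cite{bauschke}. Treating bias and variance separately around a contracting gradient step appears, for example, in the analysis of Langevin sampling by Dalalyan and Karagulyan~\cite{dalalyan}. Our contribution is the decomposition that reduces the theorem of~\cite{wang} to these tools. The only earlier proof of that theorem known to us is the original one. All numbering and comparisons refer to its June 2022 arXiv version; we have not compared with the text of the journal version.

\section{From Pseudo-Gradient Inequalities to a Convex Combination}\label{sec:overview}
\subsection{Overview of the Existing Proof}
The argument in~\cite[Appendix~E]{wang} has two stages. The first, Lemma~4 there, writes differences of pseudo-gradients through products of averaged Hessians. From this it proves strong monotonicity of $\G$, an upper bound on the same inner product, and co-coercivity. The contraction property of $\Phi$ occurs as an intermediate step toward co-coercivity.

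The second stage expands $\E\norm{w^+-w^*}^2$ and splits the leading inner product into two halves. One half produces the linear rate. The other must absorb the squared step, by co-coercivity, and the cross term with the bias, by Young's inequality with a tuned parameter. The absorption uses $\alpha(1+(1-\eta\mu)^H)\le1/4$. For this reason the written proof ends by taking $\alpha\le1/8$, although the theorem is stated for $\alpha\le1/4$.

\subsection{Motivating Example: No Noise and No Drift}
Suppose that the gradients are exact and $\rho=0$. Then $\Phi(w^*)=w^*$, and
\[
w^+-w^*=(1-\alpha)(w-w^*)+\alpha\big(\Phi(w)-\Phi(w^*)\big).
\]
If $\Phi$ is $q$-Lipschitz with $q<1$, the right side combines two vectors no longer than $w-w^*$, with weights $1-\alpha$ and $\alpha q$. These weights fall short of one by $\lambda=\alpha(1-q)$. In the general case we give half of this spare weight to the drift and half to the iterate bias. The mean error is then a convex combination, and Jensen's inequality bounds its square with no cross terms to absorb.

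\section{Convergence Analysis}\label{sec:main}
\subsection{Main Results}
\begin{thm}\label{thm:main}
Let every $F_c$ be $L$-smooth and $\mu$-strongly convex. If $\alpha\le1$ and $\eta\le\min\{1/L,1/(\mu H)\}$, then for every $T\ge0$,
\begin{align}
\E\big\|w^{(T)}-w^*\big\|^2
\le{}&\Big(1-\frac12\alpha\eta H\mu\Big)^T\big\|w^{(0)}-w^*\big\|^2
+\frac{2\alpha\eta H}{\mu}\sup_w\Var[\hat\G(w)]\nonumber\\
&+\frac{8}{\mu^2}\sup_w\E_c\norm{\delta_c(w)}^2+\frac{8\rho^2}{\mu^2}.\label{eq:main}
\end{align}
\end{thm}
Restricting to $\alpha\le1/4$ and replacing each $8$ by $20$ gives exactly \cite[Theorem~2]{wang}. The proof is in Appendix~\ref{app:main}, and Table~\ref{tab} compares it with the original.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}\toprule
 & Wang et al.~\cite{wang} & This paper\\\midrule
Facts proved about a round & contraction, three inequalities for $\G$ & contraction\\
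One-round estimate & expand, split, absorb two terms & Jensen's inequality\\
Server learning rate & $\alpha\le1/4$ (proof takes $\alpha\le1/8$) & $\alpha\le1$\\
Constant in the last two terms & $20$ & $8$\\\bottomrule
\end{tabular}
\caption{The two proofs. The linear rate and the variance term are the same in both.}\label{tab}
\end{table}

\paragraph{The Effects of Stochastic Noise.}
Theorem~\ref{thm:main} needs neither unbiased stochastic gradients nor independence between clients. Under the usual noise model, its two noise terms can be evaluated, and the rates of \cite[Corollary~1]{wang} follow.

\begin{corollary}[\textbf{Explicit Rates}]\label{cor}
In the setting of Theorem~\ref{thm:main}, let $p_c=1/M$ and let the clients sample independently. Suppose that, given the past, each stochastic gradient is unbiased with variance at most $\sigma^2$. With $r=\|w^{(0)}-w^*\|$ and $\kappa=L/\mu$,
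\begin{equation}\label{eq:rate}
\E\big\|w^{(T)}-w^*\big\|^2\le e^{-\alpha\eta H\mu T/2}r^2+\frac{2\alpha\eta\sigma^2}{\mu M}+4\eta^2\kappa^2\sigma^2(H-1)+\frac{8\rho^2}{\mu^2}.
\end{equation}
In particular, let $\alpha=1/4$. If $\sigma=0$ and $\eta=\min\{1/L,1/(\mu H)\}$, the error is at most
\[
\exp\Big(-\frac T8\min\Big\{1,\frac H\kappa\Big\}\Big)r^2+\frac{8\rho^2}{\mu^2}.
\]
If $\sigma>0$, put $\ell=\ln(e+\mu^2MHTr^2/\sigma^2)$. Whenever $T\ge8\ell\max\{1,\kappa/H\}$, the choice $\eta=8\ell/(\mu HT)$ gives error at most
\[
\frac{(1+4\ell)\sigma^2}{\mu^2MHT}+\frac{256\,\ell^2\kappa^2\sigma^2}{\mu^2HT^2}+\frac{8\rho^2}{\mu^2}.
\]
\end{corollary}

\subsection{Extensions}
Two variants can be read off from Appendix~\ref{app:main}.

(1) \emph{Arbitrarily Many Local Steps}: The condition $\eta\mu H\le1$ serves only to justify the choice of $q$ in~\eqref{eq:q}. Without it, take $q=1/(1+\eta\mu H)$. Then $q=1-\eta Hm$ with $m=\mu/(1+\eta\mu H)$, and the rest of the proof applies with $2m$ in place of $\mu$. Thus~\eqref{eq:main} holds with this replacement for all $H$, $\eta\le1/L$ and $\alpha\le1$.

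(2) \emph{Client Sampling}: The proof uses $\hat\G(w)$ only through its mean and variance. Hence, as noted in~\cite{wang}, replacing the full average by an unbiased sample of clients affects only the variance term.

\section{Concluding Remarks}
The average-drift bound follows from the contraction of local gradient steps and the convexity of the squared norm. The proof also shows why the drift matters only at the optimum. Contraction compares $\Phi(w)$ with $\Phi(w^*)$, after which the only heterogeneity term left is the single vector $\Phi(w^*)-w^*$.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Preliminaries}
We need one classical fact.
\begin{lem}[\textbf{Gradient Steps Contract}]\label{lem}
If $\eta\le1/L$, then $S_c$ is $(1-\eta\mu)$-Lipschitz.
\end{lem}
\begin{proof}
If $F_c$ is $C^2$, the Jacobian $I-\eta\nabla^2F_c$ of $S_c$ is symmetric with eigenvalues in $[0,1-\eta\mu]$, and the claim follows. In general, convolve $F_c$ with a smooth probability density supported in the ball of radius $\varepsilon$ about the origin. This average of translates of $F_c$ is $C^2$, $L$-smooth and $\mu$-strongly convex, and its gradient is within $L\varepsilon$ of $\nabla F_c$. Apply the first case and let $\varepsilon\to0$.
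\end{proof}

\subsection{Main Proof}
Set $q=1-\eta\mu H/2$ and $\lambda=\alpha(1-q)=\alpha\eta H\mu/2$. Both lie in $(0,1)$. By Lemma~\ref{lem}, each $S_c^H$, and hence their average $\Phi$, has Lipschitz constant at most
\begin{equation}\label{eq:q}
(1-\eta\mu)^H\le e^{-\eta\mu H}\le\frac1{1+\eta\mu H}\le q,
\end{equation}
where the last step uses $\eta\mu H\le1$.

Consider a round started at a fixed $w$. By~\eqref{eq:update} and Definition~\ref{def},
\[
\E[w^+]=(1-\alpha)w+\alpha\Phi(w)-\alpha\eta H\,\E_c[\delta_c(w)],
\qquad \Phi(w^*)=w^*-\eta H\,\G(w^*).
\]
Since $\alpha\eta H=\frac\lambda2\cdot\frac4\mu$, these give the identity
\begin{align}
\E[w^+]-w^*={}&(1-\alpha)\,\big[w-w^*\big]+\alpha q\left[\frac{\Phi(w)-\Phi(w^*)}{q}\right]\nonumber\\
&+\frac\lambda2\left[-\frac{4\G(w^*)}{\mu}\right]+\sum_c\frac{\lambda p_c}2\left[-\frac{4\delta_c(w)}{\mu}\right].\label{eq:identity}
\end{align}
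The weights in front of the brackets are nonnegative, and they sum to one because $1-\alpha+\alpha q=1-\lambda$. By~\eqref{eq:q}, the first two brackets have norm at most $\norm{w-w^*}$. Jensen's inequality for $\norm{\cdot}^2$ therefore yields
\[
\norm{\E[w^+]-w^*}^2\le(1-\lambda)\norm{w-w^*}^2+\lambda\cdot\frac{8}{\mu^2}\Big(\rho^2+\E_c\norm{\delta_c(w)}^2\Big).
\]
Add $\Var[w^+]=(\alpha\eta H)^2\,\Var[\hat\G(w)]=\lambda\cdot\frac{2\alpha\eta H}{\mu}\Var[\hat\G(w)]$ to both sides. This gives
\[
\E\norm{w^+-w^*}^2\le(1-\lambda)\norm{w-w^*}^2+\lambda C,
\]
where $C$ is the sum of the last three terms of~\eqref{eq:main}, which we may assume finite. Applying this conditionally in each round, induction on $T$ gives $\E\|w^{(T)}-w^*\|^2\le(1-\lambda)^T\|w^{(0)}-w^*\|^2+C$, which is~\eqref{eq:main}.\qed

\section{Proof of Corollary~\ref{cor}}\label{app:rate}
The two noise estimates below are known up to constants~\cite{khaled,glasgow,wang}. We derive them from Lemma~\ref{lem} for completeness. Fix $c$ and $w$, and let $x_h$ and $y_h$ be the local SGD and GD iterates started at $w$. Write $\bar x_h=\E x_h$.

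\paragraph{Variance.}
The new noise at each step is conditionally centered, and the mean minimizes the mean squared distance. Hence
\[
\Var[x_{h+1}]\le\Var[S_c(x_h)]+\eta^2\sigma^2
\le\E\norm{S_c(x_h)-S_c(\bar x_h)}^2+\eta^2\sigma^2
\le\Var[x_h]+\eta^2\sigma^2.
\]
So $\Var[x_h]\le h\eta^2\sigma^2$. Independence of the clients then gives $\Var[\hat\G(w)]\le\sigma^2/(MH)$.

\paragraph{Iterate Bias.}
We have
\[
y_{h+1}-\bar x_{h+1}=S_c(y_h)-S_c(\bar x_h)+\eta\,\E\big[\nabla F_c(x_h)-\nabla F_c(\bar x_h)\big].
\]
The last term has norm at most $\eta L\sqrt{\Var[x_h]}\le\eta^2L\sigma\sqrt h$. By Lemma~\ref{lem}, $\norm{y_h-\bar x_h}$ grows by at most this amount in step $h$. Summing and using concavity of the square root,
\[
\norm{\delta_c(w)}\le\frac{\eta L\sigma}{H}\sum_{h=0}^{H-1}\sqrt h\le\eta L\sigma\sqrt{\frac{H-1}2}.
\]

\paragraph{Rates.}
Inserting both estimates into~\eqref{eq:main} proves~\eqref{eq:rate}. The two special cases follow by substituting the stated learning rates. In the second, the condition on $T$ is equivalent to $\eta\le\min\{1/L,1/(\mu H)\}$, and the first term of~\eqref{eq:rate} equals $e^{-\ell}r^2\le\sigma^2/(\mu^2MHT)$.\qed

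\end{document}
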